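\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\Lop}{\mathrm{L}}
\newcommand{\Qop}{\mathrm{Q}}
\newcommand{\HL}{\mathcal{H}_{\mathrm{L}}}
\newcommand{\NL}{\mathcal{N}_{\mathrm{L}}}
\newcommand{\Sp}{\mathcal{S}'(\mathbb{T})}
\newcommand{\PT}{\mathbf{P}^{\mathsf{T}}}

\begin{document}

\title{A Proof of the Periodic Representer Theorem\\ by a Single Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subject of this paper is the recovery of a periodic signal from finitely
many linear measurements by quadratic regularization. According to the periodic
representer theorem of Badoual, Fageot, and Unser, the minimizer exists, is
unique, and is the sum of a null-space term and of a kernel expansion whose
coefficients obey a linear side condition. We give a short, self-contained
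proof. One orthogonal projection yields the expansion and the side condition
together, and also reduces existence to a finite-dimensional question. We use no
weak compactness, no Riesz theorem, and no Lagrange multiplier. As printed, the
theorem omits a growth hypothesis on which its original proof relies. We
establish existence under a necessary and sufficient condition, and thus in
every case in which it is true.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a $1$-periodic signal is known only through noisy values
$\mathbf{y}\in\mathbb{R}^M$ of $M$ linear functionals
$\bm{\nu}=(\nu_1,\ldots,\nu_M)$. The variational method reconstructs it by
minimizing
\begin{equation}\label{eq:J}
J(f)=F(\mathbf{y},\bm{\nu}(f))+\lambda\|\Lop f\|_{L_2}^2,
\end{equation}
where $F$ measures the misfit and the shift-invariant operator $\Lop$ penalizes
roughness. The main result of Badoual, Fageot, and
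Unser~\cite[Theorem~1]{BFU} describes the minimizer. Our aim is to prove it with
as few tools as possible.

\subsection{Reduced vs.\ Full Kernels}
The theorem makes four assertions: existence, uniqueness, a finite expansion of
the solution, and a side condition on the coefficients. The null space $\NL$ of
$\Lop$ is what makes it delicate, since the penalty does not control it.

The usual remedy is to pass to a complement of $\NL$, on which
$\|\Lop f\|_{L_2}$ is a norm, and to represent the measurements there by
\emph{reduced} kernels. This discards the values of the $\nu_m$ on $\NL$. The
side condition is a statement about these very values, so it then calls for a
second argument.

We remove the null-space component from the \emph{signal} and leave it in the
\emph{kernels}. What remains of the signal is projected onto the span of these
full kernels. A minimizer cannot be changed by this operation. Its remaining
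part is therefore a combination of full kernels whose null-space components
cancel, and this cancellation is the side condition.

\subsection{Related Works}
The tools of this paper are classical. They come from three lines of work.

\paragraph{Projection Arguments}
De Boor and Lynch identified spline interpolation as an orthogonal projection
onto representers of functionals~\cite{dBL}. The version for penalties with a
null space goes back to Kimeldorf and Wahba~\cite{KW,Wahba}, and Heckman presents
it for a general loss~\cite[Theorem~3.1]{Heckman}. It uses reduced kernels.
Sch\"olkopf, Herbrich, and Smola project onto full kernels in their
semiparametric representer theorem, where the unpenalized functions are adjoined
to the Hilbert space and no side condition is asserted~\cite{SHS}. These are the
proofs closest to ours.

\paragraph{Treatment of the Null Space}
The side condition is traditionally read from a first-order optimality
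condition. See Anselone and Laurent for quadratic problems~\cite{AL} and De~Vito
\emph{et al.} for convex losses~\cite{DeVito}. The latter use subgradients, and
also relate adjoined functions to semi-norm penalties. The proof in~\cite{BFU},
like its counterpart on the real line~\cite{GFU}, goes through an abstract
minimum-norm theorem. Unser and Aziznejad treat semi-norms on Banach
spaces~\cite[Theorem~3]{UA}. Most recently, and in a much broader setting than
ours, Unser has absorbed the side condition into a basis adapted to the
measurements~\cite[Theorem~4.3 and Lemma~4.4]{Unser26}.

\paragraph{Existence of Minimizers}
We owe to Gu and Qiu the principle that existence is decided by the behavior of
the loss on the null space~\cite{GQ}. We implement it with the standard argument
on rays in unbounded convex sets~\cite[Sections~8 and~27]{Rockafellar}, which we
write out in full.

\subsection{Outline and Main Contributions}
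Section~\ref{sec:background} fixes the notation. Section~\ref{sec:RT} introduces
the kernels (Proposition~\ref{prop:kernel}), states the result
(Theorem~\ref{thm:RT}), and explains two corrections that the original statement
requires. Section~\ref{sec:discussion} compares the proof with earlier ones, and
Section~\ref{sec:conclusion} concludes. Our contribution is the observation that
one chain of inequalities, \eqref{eq:key}, does the work of both the projection
step and the multiplier step of the classical theory. The proofs are in the
Appendix. They invoke no result of~\cite{BFU} and no representer theorem.

\section{Mathematical Background}\label{sec:background}
Let $\mathbb{T}=\mathbb{R}/\mathbb{Z}$ and
$e_k(t)=\mathrm{e}^{\mathrm{j}2\pi kt}$. The space $\Sp$ of periodic
distributions consists of the series $f=\sum_{k\in\mathbb{Z}}\widehat f[k]e_k$
whose coefficients grow at most polynomially~\cite[Chapter~VII]{Schwartz}. All
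signals are real, which means that $\widehat f[-k]=\overline{\widehat f[k]}$.

A real, continuous, linear, and shift-invariant (LSI) operator $\Lop$ acts on
$\Sp$ by
\begin{equation}
\Lop f=\sum_{k\in\mathbb{Z}}\widehat L[k]\,\widehat f[k]\,e_k,
\end{equation}
where $\widehat L$ grows at most polynomially and
$\widehat L[-k]=\overline{\widehat L[k]}$. Its null space $\NL$ is thus the set
of signals whose spectrum lies in the zero set of $\widehat L$. When $\NL$ is
finite-dimensional, this symmetric set is finite. We denote its elements by
$k_1,\ldots,k_{N_0}$, with $N_0=0$ allowed.

\section{The Representer Theorem}\label{sec:RT}

\subsection{Search Space}
The minimization takes place in the real vector space
$\HL=\{f\in\Sp:\Lop f\in L_2(\mathbb{T})\}$. Fix $\gamma>0$, and define positive
weights by $w[k_n]=\gamma^2$ and by $w[k]=|\widehat L[k]|^2$ at all other
frequencies. The inner product of~\cite{BFU} is
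\begin{equation}
\langle f,g\rangle_{\HL}
=\sum_{k\in\mathbb{Z}}w[k]\,\widehat f[k]\,\overline{\widehat g[k]}.
\end{equation}
The Fourier partial sums of any $f\in\HL$ converge to $f$ in the associated
norm. By Parseval's identity,
\begin{equation}\label{eq:norm}
\|f\|_{\HL}^2=\|\Lop f\|_{L_2}^2+\gamma^2\sum_{n=1}^{N_0}|\widehat f[k_n]|^2.
\end{equation}

\subsection{Measurements and Kernels}
Let $\nu_m:\HL\to\mathbb{R}$ be linear and continuous. We extend it by linearity
to complex trigonometric polynomials and set $\widehat\nu_m[k]=\nu_m(e_{-k})$.
With $h_\gamma=\sum_k e_k/w[k]$, the full kernel attached to $\nu_m$ is
\begin{equation}\label{eq:phi}
\varphi_m=h_\gamma*\nu_m=\sum_{k\in\mathbb{Z}}\frac{\widehat\nu_m[k]}{w[k]}\,e_k.
\end{equation}
The theorem presupposes that these series are distributions, and we assume so
throughout. Since $\widehat\nu_m[k]=O(w[k]^{1/2})$, this is automatic when
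$h_\gamma\in\Sp$, as in~\cite{BFU}.

\begin{prop}\label{prop:kernel}
Each $\varphi_m$ belongs to $\HL$, and
$\nu_m(f)=\langle f,\varphi_m\rangle_{\HL}$ for every $f\in\HL$.
\end{prop}

\noindent This is verified in Appendix~\ref{app:kernel}.

\subsection{Characterization of the Minimizer}

\begin{thm}\label{thm:RT}
Let $J$ be defined on $\HL$ by~\eqref{eq:J}, and assume that
\begin{itemize}
\item $\mathbf{y}\in\mathbb{R}^M$ and $\lambda>0$;
\item $F(\mathbf{y},\cdot):\mathbb{R}^M\to[0,\infty)$ is continuous and strictly
convex;
\item the null space $\NL$ of the LSI operator $\Lop$ has finite dimension;
\item $\bm{\nu}:\HL\to\mathbb{R}^M$ is linear, continuous, and injective on
$\NL$.
\end{itemize}
Then, $J$ has a minimizer if and only if
\begin{equation}\label{eq:growth}
\sup_{\tau\geq0}F(\mathbf{y},\tau\bm{\nu}(p))=\infty
\quad\text{for all } p\in\NL\setminus\{0\}.
\end{equation}
The minimizer is unique and can be written as
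\begin{equation}\label{eq:form}
f_{\mathrm{RT}}=\sum_{m=1}^Ma_m\varphi_m+\sum_{n=1}^{N_0}b_ne_{k_n},
\qquad \PT\mathbf{a}=\mathbf{0},
\end{equation}
where $\mathbf{a}\in\mathbb{R}^M$, $b_n=\widehat f_{\mathrm{RT}}[k_n]$, and
$[\mathbf{P}]_{m,n}=\nu_m(e_{k_n})$.
\end{thm}

\noindent The proof occupies Appendix~\ref{app:RT}. Condition~\eqref{eq:growth}
holds whenever $F(\mathbf{y},\cdot)$ is coercive, as for least squares, because
$\bm{\nu}(p)\neq\mathbf{0}$. It is void when $\NL=\{0\}$. The $\nu_m$ need not
be linearly independent.

Multiplying the Fourier coefficients in~\eqref{eq:form} by $|\widehat L[k]|^2$
gives $\Lop^*\Lop f_{\mathrm{RT}}=\sum_ma_m\nu_m$, since the side condition makes
the right-hand side vanish at each $k_n$. When the $\nu_m$ are point
evaluations, this says that $f_{\mathrm{RT}}$ is a periodic
$(\Lop^*\Lop)$-spline.

\subsection{Relation to the Original Statement}
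Theorem~\ref{thm:RT} corrects~\cite[Theorem~1]{BFU} in two places. Both changes
are forced by counterexamples.

\smallskip
\textit{Growth of the Loss.}
Existence is asserted in~\cite{BFU} without any growth condition, although the
proof of Lemma~1 there uses that $F$ is coercive. This does not follow from the
other hypotheses. Let $\Lop$ be the derivative $\mathrm{D}$, and take $M=1$,
$\nu_1(f)=\widehat f[0]$, $F(y,z)=y^2+\mathrm{e}^z$, and $y=0$. Then $J$ is
positive everywhere, while $J(c)=\mathrm{e}^{c}\to0$ along the constants
$c\to-\infty$. There is no minimizer. Being necessary and sufficient,
\eqref{eq:growth} is the weakest possible repair.

\smallskip
\textit{Null-Space Coefficients.}
The $b_n$ are said to be real in~\cite{BFU}. In general, only the function
$\sum_nb_ne_{k_n}$ is real. Take $\Lop=\mathrm{D}^2+4\pi^2\mathrm{I}$, let
$\nu_1$ and $\nu_2$ integrate against $\cos(2\pi t)$ and $\sin(2\pi t)$, and set
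$\mathbf{y}=(0,1/2)$ and
$F(\mathbf{y},\mathbf{z})=\|\mathbf{y}\|^2+\|\mathbf{y}-\mathbf{z}\|^2$. The
minimizer is $\sin(2\pi t)$. Here $\mathbf{P}$ is invertible, so that
$\mathbf{a}=\mathbf{0}$ and $b_n=\pm1/(2\mathrm{j})$.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the Original Proof}
We obtain uniqueness from strict convexity, as does~\cite{BFU}. The other three
assertions become simpler.
\begin{itemize}
\item \emph{Existence.} The original proof bounds $\|f\|_{\HL}$ in terms of
$\|\Lop f\|_{L_2}$ and $\|\bm{\nu}(f)\|$, deduces that $J$ is coercive, and
appeals to the existence theorem for convex functionals on a Hilbert space. We
need only compactness in finite dimension. Even the completeness of $\HL$ plays
no role.
\item \emph{Expansion.} The original proof poses an interpolation problem on a
second Hilbert space, applies an abstract representer theorem, and converts the
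resulting reduced kernels into the $\varphi_m$. We work with the $\varphi_m$
from the start.
\item \emph{Side condition.} It is inferred in~\cite{BFU} from the fact that the
combination of reduced kernels lies in the complement of $\NL$. That fact holds
for every $\mathbf{a}$, so a further argument is needed. With full kernels, the
same fact is equivalent to $\PT\mathbf{a}=\mathbf{0}$.
\end{itemize}

\subsection{Comparison with the Classical Arguments}
The projection argument of~\cite{KW,Wahba,Heckman} is short and reduces the
problem to finite dimension, but it does not by itself give the side condition.
For instance, if $\Lop=\mathrm{D}$ and the only measurement is $\widehat f[0]$,
then the reduced kernel is zero. The argument leaves $a_1$ arbitrary, whereas
the side condition reads $a_1=0$. The multiplier argument gives the side
condition, but it starts from a minimizer whose existence must come from
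elsewhere. The route of~\cite{Unser26} requires the construction of an adapted
basis in addition to a minimum-norm theorem.

The shortest complete proof that we can assemble from earlier work therefore
uses a projection for the reduction and a multiplier for the side condition.
Ours keeps the projection, at no greater length, and drops both the multiplier
step and the reduced kernels. We are not aware of an earlier proof arranged in
this way, although an observation this elementary may have been made before.

\section{Conclusion}\label{sec:conclusion}
Once the kernels are identified by their Fourier series, the periodic
representer theorem follows from one projection, strict convexity, and
finite-dimensional compactness. The derivation of~\eqref{eq:form} uses no
property of the loss. The expansion and its side condition thus hold for every
minimizer of~\eqref{eq:J}, whatever the real-valued function $F$.

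\appendix

\subsection{Proof of Proposition~\ref{prop:kernel}}\label{app:kernel}
Since $\nu_m$ is real, $\nu_m(e_k)=\overline{\widehat\nu_m[k]}$. Hence,
$\varphi_m$ is real and every trigonometric polynomial $f$ satisfies
\begin{equation}\label{eq:trig}
\nu_m(f)=\sum_{k\in\mathbb{Z}}w[k]\,\widehat f[k]\,
\overline{\widehat\varphi_m[k]}.
\end{equation}
When $f$ is the partial sum of~\eqref{eq:phi} over $|k|\leq K$, this gives
$\|f\|_{\HL}^2=\nu_m(f)\leq\|\nu_m\|\,\|f\|_{\HL}$. Letting $K\to\infty$, we get
$\sum_kw[k]|\widehat\varphi_m[k]|^2\leq\|\nu_m\|^2$, so that $\varphi_m\in\HL$.
Both sides of~\eqref{eq:trig} are then continuous in $f$, and the identity
extends to $\HL$ by density.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:RT}}\label{app:RT}
Let $\Qop$ be the orthogonal projector of $\HL$ onto the finite-dimensional
space $V=\mathrm{span}\{\varphi_1,\ldots,\varphi_M\}$. For $f\in\HL$, set
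\begin{equation*}
p=\sum_{n=1}^{N_0}\widehat f[k_n]e_{k_n},\qquad g=f-p,\qquad
f^\sharp=p+\Qop g.
\end{equation*}
The difference $f-f^\sharp=g-\Qop g$ is orthogonal to every $\varphi_m$, so
$\bm{\nu}(f^\sharp)=\bm{\nu}(f)$ by Proposition~\ref{prop:kernel}. Since
$\Lop p=0$ and all $\widehat g[k_n]$ vanish, \eqref{eq:norm} gives
\begin{equation}\label{eq:key}
\begin{aligned}
\|\Lop f^\sharp\|_{L_2}=\|\Lop\Qop g\|_{L_2}&\leq\|\Qop g\|_{\HL}\\
&\leq\|g\|_{\HL}=\|\Lop f\|_{L_2}.
\end{aligned}
\end{equation}
Therefore, $J(f^\sharp)\leq J(f)$, and the inequality is strict unless
$g=\Qop g$.

\smallskip
\textit{Expansion and side condition:}
If $f$ minimizes $J$, then $g=\Qop g=\sum_ma_m\varphi_m$ for some
$\mathbf{a}\in\mathbb{R}^M$. By~\eqref{eq:phi},
\begin{equation*}
0=\gamma^2\,\widehat g[k_n]=\sum_{m=1}^Ma_m\widehat\nu_m[k_n]
=\overline{[\PT\mathbf{a}]_n}
\end{equation*}
for every $n$. Thus, $f=g+p$ satisfies~\eqref{eq:form}.

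\smallskip
\textit{Uniqueness:}
Both terms of $J$ are convex. Along a line of direction $u\neq0$, at least one
of them is strictly convex, because $\bm{\nu}(u)\neq\mathbf{0}$ or
$\Lop u\neq0$. Hence, $J$ has at most one minimizer.

\smallskip
\textit{Existence:}
Assume~\eqref{eq:growth}. Every $f^\sharp$ lies in the finite-dimensional space
$V+\NL$. It therefore suffices to minimize the continuous function $J$ on
\begin{equation*}
C=\{f\in V+\NL: J(f)\leq J(0)\}.
\end{equation*}
This set is closed, convex, and contains $0$. Suppose that it is unbounded, and
choose $f_i\in C$ such that $r_i=\|f_i\|_{\HL}\to\infty$ and $f_i/r_i$ converges
to a unit vector $u$. For $\tau\geq0$, the point $(\tau/r_i)f_i$ is in $C$ as
soon as $r_i\geq\tau$, so $\tau u\in C$. In other words,
\begin{equation*}
F(\mathbf{y},\tau\bm{\nu}(u))+\lambda\tau^2\|\Lop u\|_{L_2}^2\leq J(0)
\quad\text{for all }\tau\geq0.
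\end{equation*}
Both terms are nonnegative, hence bounded. The bound on the second forces
$u\in\NL$, and the bound on the first then contradicts~\eqref{eq:growth}. Thus,
$C$ is compact and the minimum is attained.

\smallskip
\textit{Necessity of~\eqref{eq:growth}:}
Let $f$ be a minimizer, and let $u\in\NL$ be such that
$J(\tau u)=F(\mathbf{y},\tau\bm{\nu}(u))\leq c$ for all $\tau\geq0$. For
$\tau\geq1$, convexity gives
\begin{equation*}
J\big((1-\tau^{-1})f+u\big)\leq(1-\tau^{-1})J(f)+c/\tau.
\end{equation*}
Letting $\tau\to\infty$, we obtain $J(f+u)\leq J(f)$, and $u=0$ by
uniqueness.\hfill$\square$

\end{document}
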